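# The Asymptotically Exact Cost of Privacy in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy computed from a sensitive model can disclose that model. Gohari, Hale and Topcu protect the transition probabilities of a Markov decision process by perturbing each transition vector, and they bound the resulting cost of privacy by the gap between two robust value functions. We determine the smallest worst-case cost that any $(\epsilon,\delta)$-differentially private algorithm can achieve, counting both the error in the reported value and the suboptimality of the policy. Suppose that rewards lie in $[0,1]$, that there are $m$ state-action pairs, and that adjacent models differ by at most $b$ in one transition vector. Put $L=\log\min\{m,\epsilon/\delta\}$ and $\theta=\min\{1,bL/(2\epsilon)\}$. With discount factor $\gamma$, the optimal cost is
$$\bigl(1+O(L^{-1/2})\bigr)\sum_{t\ge1}\gamma^t\bigl(1-(1-\theta)^t\bigr),$$
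uniformly in $b$, $\gamma$, $\epsilon\le1$ and $\delta\le\epsilon/10$. For a finite horizon $T$, the sum truncated at $T$ is asymptotically exact when $\log^{3/2}(2T)=o(L)$. Our algorithms run in time polynomial in $m$ and the horizon. We also show that privatizing the transition vectors separately must lose a factor polynomial in the number of states.

## I. Introduction

The transition probabilities of a Markov decision process (MDP) often encode knowledge that their owner wants to keep, such as a firm's model of its market. An optimal policy is a function of these probabilities, so an observer of the policy learns about them. Differential privacy limits what can be learned, at some loss in reward. This paper asks how large that loss has to be.

Gohari, Hale and Topcu [1] formulated the problem. Their algorithm passes each transition vector through the Dirichlet mechanism [2] and plans in the perturbed MDP. Their main theorems, one for finite and one for infinite horizons, bound the difference between the value of the synthesized policy in the perturbed MDP and its expected value in the true MDP. The bound is the gap between an optimistic and a pessimistic value function. It has to be evaluated numerically, it does not compare the policy with an optimal one, and it comes with no lower bound.

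We replace it by a closed-form bound that also covers suboptimality, and we show that this bound is optimal among all private algorithms. With $L$ and $\theta$ as in the abstract, let
$$G(\theta)=\sum_{t=1}^{T}\gamma^t\bigl(1-(1-\theta)^t\bigr).$$
This is the largest change in a policy's value that a total-variation error of $\theta$ in every transition vector can cause. For infinite-horizon MDPs, Theorems 3 and 4 show that the minimax cost of privacy is within a universal constant of $G(\theta)$ and equals
$$\bigl(1+O(L^{-1/2})\bigr)\left(\frac1{1-\gamma}-\frac1{1-\gamma+\gamma\theta}\right).$$
This gives the whole trade-off curve with its leading constant, from negligible cost to total loss. For finite horizons, Theorem 2 attains $G(\theta)$ asymptotically when $\log^{3/2}(2T)=o(L)$. For longer finite horizons our upper and lower bounds differ by a factor $O(1+\log^{3/2}(2T)/L)$.

Our algorithms put the noise inside the Bellman equation. Each transition vector answers two noisy questions: the mean of the next value, and the mean of the next value after it has been raised to a public threshold. The backup uses the smaller answer. The second question costs asymptotically no extra privacy, and it is what yields the curve $G$ rather than its tangent at zero. We avoid composition over iterations by computing the density of all answers at once.

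A change of algorithm is necessary. Theorem 5 shows that every algorithm that privatizes the transition vectors separately, as [1] does, has a cost that grows like the square root of the number of states. This holds already for the error in the reported value. Our cost grows only logarithmically. In exchange, the owner of the data has to take part in the planning computation.

**Related work.** The Dirichlet mechanism has been extended to stochastic matrices [3] and to Markov chains built from data [4]. Gupta, Guzmán and Ullah [5] give nearly tight bounds for privately estimating a transition matrix in row-wise $\ell_1$ distance, where the privacy term is at least linear in the number of states. Private reinforcement learning protects trajectories, usually by perturbing transition counts [6], [7]. Privacy of rewards is studied in [8]. Lu et al. [9] show that the independent noise in randomized value iteration protects rewards. We know of no earlier determination of the optimal trade-off curve for the problem of [1].

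Several of our tools come from elsewhere. The function $G$ is the tight simulation bound of Lobel and Parr [10], and thresholded values arise in the dual of robust dynamic programming [11]. The change-of-variables argument adapts the analysis of objective perturbation [12] to a monotone fixed-point equation. Norm-shaped noise and packing lower bounds follow Hardt and Talwar [13]. The finite-horizon noise builds on tree and wavelet mechanisms [14], [15], and truncated noise appears in [16]. Theorem 5 uses the difficulty of computing inner products privately, as in [17].

## II. Preliminaries

### A. Notation

We write $\Delta(n)$ for the unit simplex, $v\vee c$ for the componentwise maximum of a vector and a scalar, and $R(v)=[\min_s v(s),\max_s v(s)]$. For a closed interval $I$, $\operatorname{clip}(y;I)$ is the point of $I$ nearest to $y$. Logarithms are natural unless marked, and all implied constants are universal. If $p,p'\in\Delta(n)$ and the entries of $v$ lie in an interval of length $w$, then
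$$|(p-p')^\top v|\le \tfrac{w}{2}\|p-p'\|_1. \tag{1}$$

### B. Markov decision processes

An MDP has a finite state set $\mathcal S$, finite action sets $\mathcal A_s$, an initial state $s_0$, a horizon $T$ and a discount factor $\gamma\in(0,1]$. We require $\gamma<1$ if $T=\infty$. Each of the $m$ pairs $z=(s,a)$ has a reward $r(z)\in[0,1]$ and a transition vector $P(z)\in\Delta(|\mathcal S|)$, which is the same at all stages. If $T<\infty$, a terminal reward $R_T(s)\in[0,1]$ is paid at stage $T$.

Policies are Markovian and may be randomized. We write $V^\pi$ for the value of $\pi$ at stage $0$ under $P$, and $V^*$ for the optimal value. Define
$$H_n=\sum_{t=0}^{n-1}\gamma^t,\qquad G_n(\vartheta)=\sum_{t=1}^n\gamma^t\bigl(1-(1-\vartheta)^t\bigr),\qquad H=H_T,\quad G=G_T.$$
The function $G$ is increasing and concave on $[0,1]$, with $G(0)=0$ and $G(1)=\gamma H$.

**Lemma 1.** *Let $\vartheta\in(0,1]$ and $x=\vartheta H$. The sequence $H_n-G_{n-1}(\vartheta)$ is positive and nondecreasing, and*
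$$G_n(\vartheta)=\gamma\bigl[G_{n-1}(\vartheta)+\vartheta\,(H_n-G_{n-1}(\vartheta))\bigr], \tag{2}$$
$$\frac{\gamma\vartheta H^2}{2(1+x)}\le G(\vartheta)\le\gamma\vartheta H^2, \tag{3}$$
$$\gamma H\le\bigl(1+2/x+2/x^2\bigr)\,G(\vartheta). \tag{4}$$

*Proof.* See Appendix A.

### C. Differential privacy

Everything except $P$ is public. As in [1], two models $P,P'$ are *adjacent* if they differ at a single pair $z$, in two components of $P(z)$, with $\|P(z)-P'(z)\|_1\le b$. Here $b\in(0,1]$. An algorithm is $(\epsilon,\delta)$-differentially private if $\mathbb P_P[E]\le e^\epsilon\,\mathbb P_{P'}[E]+\delta$ for all adjacent $P,P'$ and all measurable sets $E$ of outputs. This property is preserved by post-processing [18].

Throughout, $m\ge3$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/10$. We set
$$L=\log\min\{m,\epsilon/\delta\}>1,\qquad \theta=\min\Bigl\{1,\frac{bL}{2\epsilon}\Bigr\},$$
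with $\epsilon/0=\infty$.

### D. The cost of privacy

An algorithm outputs a policy $\bar\pi$ and a reported value $\bar V(s_0)$. Its cost is
$$\mathsf C=\max\bigl\{\,|\bar V(s_0)-V^{\bar\pi}(s_0)|,\ V^*(s_0)-V^{\bar\pi}(s_0)\,\bigr\}.$$
The cost in [1] is $|\mathbf E[V^{\bar\pi}(s_0)\mid\text{output}]-\bar V(s_0)|$. Under any prior on $P$, it is at most $\mathbf E[\mathsf C\mid\text{output}]$. We include the second term because the first alone can be small for a useless policy.

The *minimax cost* $\mathsf C^*$ is the infimum, over $(\epsilon,\delta)$-differentially private algorithms, of the supremum of $\mathbf E[\mathsf C]$ over MDPs with $m$ pairs and the given $T$ and $\gamma$.

The *myopic algorithm* ignores $P$, maximizes the immediate reward, and reports $\max_a r(s_0,a)$. Its cost is at most $\gamma H$. We use it when this is already close to $G(\theta)$.

## III. Privacy-preserving synthesis algorithm

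We describe the algorithm for each type of horizon and then prove that it is private.

### A. Algorithm

Both versions have a parameter $\eta\in(0,1/2]$ and use one noise vector $\xi(z)$ per pair. Each version specifies a density $f$, a norm $N$, and numbers $\Lambda\ge0$ and $\lambda\ge b/(2\epsilon)$ such that
$$\mathbb P_{\xi\sim f}[N(\xi)>\Lambda+\lambda u]\le e^{-u}\qquad(u\ge0). \tag{5}$$
If $\delta=0$, the vectors $\xi(z)$ are drawn independently from $f$. If $\delta>0$, let $B_0=\Lambda+\lambda\log(2\epsilon/\delta)$ and draw $B$ uniformly from $[B_0+b/2,\ B_0+b/2+\lambda]$. Given $B$, draw the $\xi(z)$ independently from $f$ conditioned on $N\le B$.

**Algorithm 1 ($T<\infty$).** Let $n$ count the stages to go. Define
$$c_n^0=0,\quad c_n^1=G_{n-1}(\theta),\quad w_n^0=H,\quad w_n^1=\min\{H,\ H_n-c_n^1+\eta H\},\quad d_n=2\gamma^{n-2}.$$
The noise lies in $(\mathbb R^T)^2$, the norm is $N(\xi)=\max_{i,n}|\xi_n^i|/w_n^i$, and $f$ is given by Lemma 2 below. Set $U_0=R_T$. For $n=1,\dots,T$, compute
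$$\begin{aligned}
Y_n^i(z)&=P(z)^\top(U_{n-1}\vee c_n^i)+\xi_n^i(z),\qquad i=0,1,\\
X_n(z)&=\operatorname{clip}\bigl(\min\{Y_n^0(z),Y_n^1(z)\};\ I_n(z)\bigr),\\
U_n(s)&=\max_{a}\{r(s,a)+\gamma X_n(s,a)\}.
\end{aligned}$$
Here $I_1(z)=R(U_0)$, and $I_n(z)=R(U_{n-1})\cap[X_{n-1}(z)-d_n,\ X_{n-1}(z)+d_n]$ for $n\ge2$. The policy $\bar\pi$ takes a maximizing action at stage $T-n$, and $\bar V=U_T$.

Whatever the values of $Y$, the intervals are nonempty and
$$U_{n-1}\in[0,H_n]^{\mathcal S}\quad(n\ge1),\qquad \|U_{n-1}-U_{n-2}\|_\infty\le d_n\quad(n\ge2). \tag{6}$$
The first claim follows from $X_n(z)\in R(U_{n-1})$, and it implies the second for $n=2$. Suppose the second holds at $n$. Then $X_{n-1}(z)\in R(U_{n-2})$ is within $d_n$ of $R(U_{n-1})$, so $I_n(z)$ is nonempty. Also $\|U_n-U_{n-1}\|_\infty\le\gamma d_n=d_{n+1}$.

Because the value functions change slowly, the noise only has to hide slowly changing sequences.

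**Lemma 2.** *Let $D=1+\lceil\log_2T\rceil$. There is a positive density $f$ that satisfies (5) with*
$$\Lambda=\frac{20\,bD^{3/2}}{\eta^2\epsilon},\qquad \lambda=\max\Bigl\{\frac{b}{2(1-\eta)\epsilon},\ \frac{\Lambda}{L}\Bigr\},$$
*and such that $f(\xi)\le e^\epsilon f(\xi+h)$ for all $\xi$ whenever*
$$N(h)\le b/2,\qquad |h_1^i|\le b/2,\qquad |h_n^i-h_{n-1}^i|\le b\,d_n\quad(n\ge2,\ i=0,1). \tag{7}$$
*It can be sampled in expected time $O(mT)$.*

*Proof.* See Appendix B.

**Algorithm 2 ($T=\infty$).** This version requires $bH\le\eta\epsilon$. Let $c^0=0$, $c^1=G(\theta)$ and $w^i=H-c^i>0$. The noise lies in $\mathbb R^2$, with
$$N(\xi)=\max_i\frac{|\xi^i|}{w^i},\quad \lambda=\frac{b}{2(1-\eta)^2\epsilon},\quad \Lambda=\lambda\log\frac1\eta,\quad f(\xi)\propto\exp\Bigl(-\frac{N(\xi)}{(1-\eta)\lambda}\Bigr).$$
Under $f$, the variable $N/((1-\eta)\lambda)$ has density $te^{-t}$. Its tail is $(1+t)e^{-t}\le\eta^{-1}e^{-(1-\eta)t}$, which gives (5). Moreover $\mathbf E_f[N]\le2\lambda$.

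For $v\in\mathbb R^{\mathcal S}$ and $y\in\mathbb R^{2m}$, define
$$\begin{aligned}
(\mathcal Q_Pv)^i(z)&=P(z)^\top(v\vee c^i),\\
\mathcal L(y,v)(s)&=\max_a\Bigl\{r(s,a)+\gamma\operatorname{clip}\bigl(\min_i y^i(s,a);\,R(v)\bigr)\Bigr\}.
\end{aligned}$$
The map $\mathcal L$ is nondecreasing in both arguments, and
$$\|\mathcal L(y,v)-\mathcal L(y',v')\|_\infty\le\gamma\max\{\|y-y'\|_\infty,\|v-v'\|_\infty\}. \tag{8}$$
Since $\mathcal Q_P$ is nonexpansive, the equation
$$\bar V=\mathcal L(\mathcal Q_P\bar V+\xi,\ \bar V) \tag{9}$$
has a unique solution. The algorithm computes it and sets $Y=\mathcal Q_P\bar V+\xi$ and $X(z)=\operatorname{clip}(\min_iY^i(z);R(\bar V))$. The policy $\bar\pi$ maximizes $r(s,a)+\gamma X(s,a)$.

Like the algorithm of [1], Algorithm 2 yields a privatized MDP with valid transition vectors. Let $\bar P(z)$ be a distribution on a minimizer and a maximizer of $\bar V$ with $\bar P(z)^\top\bar V=X(z)$. Then $\bar\pi$ is optimal for $\bar P$ and has value $\bar V$ there. The same construction gives stage-dependent vectors for Algorithm 1. These vectors are tailored to the rewards and need not be entrywise close to $P$.

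### B. Proof of differential privacy

We recover the noise from the answers $Y$ and apply the following lemma.

**Lemma 3.** *Suppose that $Y=\Psi_P^{-1}(\xi)$, where each $\Psi_P$ is a bi-Lipschitz bijection of the noise space. Let $\epsilon_1\in[0,\epsilon]$. Suppose that for all $P,P'$ adjacent at $z$ and almost all $y$:*

1. *$\Psi_{P'}(y)-\Psi_P(y)$ vanishes outside block $z$, where it equals a vector $h$ with $N(h)\le b/2$ and $f(\cdot)\le e^{\epsilon-\epsilon_1}f(\cdot+h)$;*
2. *$|\det\nabla\Psi_P(y)|\le e^{\epsilon_1}|\det\nabla\Psi_{P'}(y)|$.*

*Then $Y$ is $(\epsilon,\delta)$-differentially private.*

*Proof.* See Appendix C.

**Theorem 1.** *Algorithms 1 and 2 are $(\epsilon,\delta)$-differentially private, including when $\delta=0$.*

*Proof.* In Algorithm 1, $U_{n-1}$ is a public Lipschitz function of $Y_1,\dots,Y_{n-1}$, and the output is a public function of $Y$. Define
$$\Psi_P(y)_n^i(z)=y_n^i(z)-P(z)^\top\bigl(U_{n-1}(y)\vee c_n^i\bigr).$$
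This map is triangular in $n$, so it is a bi-Lipschitz bijection with Jacobian determinant $1$. By (6), the entries of $U_{n-1}\vee c_n^i$ lie in $[c_n^i,H_n]$, an interval of length at most $w_n^i$. Since $|c_n^i-c_{n-1}^i|\le\gamma^{n-1}\le d_n$, we also have
$$\|U_{n-1}\vee c_n^i-U_{n-2}\vee c_{n-1}^i\|_\infty\le d_n. \tag{10}$$
With (1) and $H_1=1$, these facts show that the shift $h$ satisfies (7). Lemmas 2 and 3 apply with $\epsilon_1=0$.

For Algorithm 2, let $F(y)$ be the fixed point of $\mathcal L(y,\cdot)$. The function $F$ is public. It is nondecreasing, because it is a limit of nondecreasing iterates, and it is $\gamma$-Lipschitz by (8). It takes values in $[0,H]^{\mathcal S}$, because $\mathcal L(y,\cdot)$ preserves this set. By (9), $\bar V=F(Y)$, so the output is a public function of $Y$.

We have $\xi=\Psi_P(Y)$ for $\Psi_P(y)=y-\mathcal Q_PF(y)$. This is the identity minus a contraction, hence a bi-Lipschitz bijection. By (1), the shift satisfies $N(h)\le b/2$, so it changes $\log f$ by at most $(1-\eta)\epsilon$.

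It remains to compare determinants. By Rademacher's theorem, the maps $F\vee c^i$ have Jacobians $J^i$ almost everywhere. Monotonicity and the Lipschitz bound show that $J^i$ is nonnegative with row sums at most $\gamma$. Thus $\nabla\Psi_P=I-M$, where row $(z,i)$ of $M$ is $P(z)^\top J^i$. Every nonnegative $M$ with row sums at most $\gamma$ has $\det(I-M)>0$, and the entries of $(I-M)^{-1}$ lie in $[0,H]$.

Replacing $P$ by $P'$ changes two rows of $M$. Make these changes one at a time. If $M'$ is obtained from $M$ by changing row $(z,i)$, and $\mathbf e$ is the corresponding unit vector, the matrix determinant lemma gives
$$\frac{\det(I-M')}{\det(I-M)}=1-(P'(z)-P(z))^\top J^i(I-M)^{-1}\mathbf e\le1+\frac{bH}{2}.$$
The inequality is (1), applied to a vector with entries in $[0,H]$. The two changes together multiply the determinant by at most $e^{bH}\le e^{\eta\epsilon}$, and the roles of $P$ and $P'$ are symmetric. Lemma 3 applies with $\epsilon_1=\eta\epsilon$. ∎

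## IV. Utility analysis

Write $N_z=N(\xi(z))$ and $\hat\theta=\max_zN_z$. Let
$$\rho=\max\{1,\hat\theta/\theta\},\qquad \theta^+=\Lambda+\lambda(L+3).$$

**Lemma 4.** *We have $\mathbf E[N_z]\le\mathbf E_f[N]\le\Lambda+\lambda$ and $\mathbf E[\hat\theta]\le\theta\,\mathbf E[\rho]\le\theta^+$. For $\beta\in[0,1)$, with probability at least $1-\beta$,*
$$\hat\theta\le\alpha:=\Lambda+\lambda\min\{\log(m/\beta),\ \log(\epsilon/\delta)+3\}.$$

*Proof.* See Appendix D.

Since $V^{\bar\pi}\le V^*$,
$$\mathsf C\le\bigl(\bar V(s_0)-V^{\bar\pi}(s_0)\bigr)^++\bigl(V^*(s_0)-\bar V(s_0)\bigr)^+. \tag{11}$$
The policy $\bar\pi$ can seek out the pairs with the largest noise, so the first term depends on $\hat\theta$. The second involves a fixed optimal policy and depends only on the average noise.

### A. Finite-horizon MDPs

**Theorem 2.** *Let $T<\infty$. Algorithm 1 satisfies*
$$\mathbf E[\mathsf C]\le\frac{\theta^+}{\theta}\,G(\theta)+\gamma H^2\bigl(\eta\theta^++\Lambda+\lambda\bigr). \tag{12}$$
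*Consequently, with $\zeta=D^{3/2}/L$,*
$$\mathsf C^*\le\bigl(1+O(\zeta^{1/6}+\zeta)\bigr)\,G(\theta).$$

*Proof.* Fix $z$ and let $Q_n^i=P(z)^\top(U_{n-1}\vee c_n^i)$. We claim that
$$Q_n^0-HN_z\le X_n(z)\le Q_n^i+w_n^iN_z\qquad(i=0,1). \tag{13}$$
The definition of $I_n(z)$ gives
$$\begin{aligned}
X_n(z)&\le\max\{Y_n^i(z),\ \min U_{n-1},\ X_{n-1}(z)-d_n\},\\
X_n(z)&\ge\min\{Y_n^0(z),\ Y_n^1(z),\ \max U_{n-1},\ X_{n-1}(z)+d_n\},
\end{aligned}$$
where the last entries are absent for $n=1$. The entries $Y$ obey the required bounds because $Q_n^1\ge Q_n^0$ and $w_n^i\le H$. Next, $\min U_{n-1}\le Q_n^i$ and $\max U_{n-1}\ge Q_n^0$. The last entries obey them by induction, because $|Q_n^i-Q_{n-1}^i|\le d_n$ by (10) and $w_n^i$ is nondecreasing in $n$. This proves (13).

By the left inequality in (13), every pair $z=(s,a)$ satisfies
$$U_n(s)\ge r(z)+\gamma P(z)^\top U_{n-1}-\gamma HN_z.$$
Unrolling along an optimal policy gives
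$$V^*(s_0)-\bar V(s_0)\le\gamma H\sum_z\mu^*(z)N_z, \tag{14}$$
where $\mu^*$ is the discounted occupancy measure of that policy. It is not random and has total mass $H$. The right side therefore has expectation at most $\gamma H^2\,\mathbf E_f[N]$.

Let $V_n$ be the true value of $\bar\pi$ with $n$ stages to go, and let $g_n=\max_s(U_n(s)-V_n(s))$. Since $V_{n-1}\ge0$,
$$U_{n-1}\vee c_n^1\le V_{n-1}+\max\{g_{n-1},G_{n-1}(\theta)\}.$$
The right inequality in (13), with $i=1$, now gives
$$g_n\le\gamma\Bigl[\max\{g_{n-1},G_{n-1}(\theta)\}+\rho\theta\bigl(H_n-G_{n-1}(\theta)\bigr)+\eta H\hat\theta\Bigr].$$
Starting from $g_0=0$, induction with (2), $\rho\ge1$ and $H_n=1+\gamma H_{n-1}$ yields
$$g_n\le\rho\,G_n(\theta)+\gamma H_n\,\eta H\hat\theta.$$
Combining this at $n=T$ with (11), (14) and Lemma 4 proves (12).

For the second claim, take $\eta=\frac12\min\{1,\zeta^{1/3}\}$. If $\theta=1$ or $\theta H>\eta^{-1/2}$, the myopic algorithm has cost at most $(1+4\sqrt\eta)G(\theta)$, by $G(1)=\gamma H$ or by (4).

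Otherwise $b/\epsilon=2\theta/L$, so $\Lambda=40\theta\zeta/\eta^2$. Put $\eta'=\eta+\zeta/\eta^2$, and note that $1/L\le\zeta\le\eta'$. Then $\theta^+=\theta(1+O(\eta'))$ and $\eta\theta^++\Lambda+\lambda=O(\eta'\theta)$. By (3) and (12),
$$\mathbf E[\mathsf C]\le\bigl(1+O(\eta'(1+\theta H))\bigr)G(\theta)\le\bigl(1+O(\eta'/\sqrt\eta)\bigr)G(\theta).$$
Finally, $\eta'/\sqrt\eta$ is $O(\zeta^{1/6})$ for $\zeta\le1$ and $O(\zeta)$ for $\zeta>1$. ∎

### B. Infinite-horizon MDPs

**Theorem 3.** *Let $T=\infty$. If $bH\le\eta\epsilon$, Algorithm 2 satisfies*
$$\mathbf E[\mathsf C]\le\frac{\theta^+}{\theta}\,G(\theta)+2\gamma H^2\lambda. \tag{15}$$
*Consequently, for all $b\in(0,1]$ and $\gamma\in(0,1)$,*
$$\mathsf C^*\le\bigl(1+O(L^{-1/2})\bigr)\,G(\theta).$$

*Proof.* The argument for (13) at $n=1$ gives
$$P(z)^\top\bar V-HN_z\le X(z)\le P(z)^\top(\bar V\vee c^i)+w^iN_z\qquad(i=0,1). \tag{16}$$
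The left inequality implies (14), whose right side now has expectation at most $2\gamma H^2\lambda$.

Let $c=G(\theta)$ and $g=\max_s(\bar V(s)-V^{\bar\pi}(s))$. Since $V^{\bar\pi}\ge0$, we have $\bar V\vee c\le V^{\bar\pi}+\max\{g,c\}$. The right inequality in (16), with $i=1$, gives
$$g\le\gamma\bigl[\max\{g,c\}+\rho\theta(H-c)\bigr].$$
Letting $n\to\infty$ in (2) shows that $\gamma\theta(H-c)=(1-\gamma)c$. Hence either $g\le c$ or $(1-\gamma)g\le\rho(1-\gamma)c$. In both cases $g\le\rho c$. With (11) and Lemma 4, this proves (15).

For the second claim, take $\eta=1/(2\sqrt L)$. If $\theta=1$ or $\theta H>\sqrt L/4$, the myopic algorithm suffices, by $G(1)=\gamma H$ or by (4). Otherwise $bH=2\epsilon\theta H/L\le\eta\epsilon$, so Algorithm 2 applies. In this case
$$\frac{\theta^+}{\theta}=\frac{L+3+\log(1/\eta)}{(1-\eta)^2L}=1+O(L^{-1/2}).$$
Also $\lambda\le4\theta/L$, so (3) gives $2\gamma H^2\lambda\le16(1+\theta H)G(\theta)/L=O(L^{-1/2})\,G(\theta)$. ∎

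The proofs also give closed-form counterparts of the pessimistic and optimistic value functions of [1].

**Corollary 1.** *For either algorithm, with probability at least $1-\beta$, at every state,*
$$\bar V-\gamma H^2\alpha\le V^{\bar\pi}\le V^*\le\bar V+\gamma H^2\alpha.$$
*If $\delta>0$, one may take $\beta=0$. Then, under every prior on $P$, almost surely,*
$$\bigl|\mathbf E[V^{\bar\pi}(s_0)\mid\text{output}]-\bar V(s_0)\bigr|\le\gamma H^2\alpha.$$

*Proof.* By (13) or (16) with $i=0$, each noisy backup differs from the true backup by at most $\gamma H\hat\theta$. Unroll along $\bar\pi$ and along an optimal policy, and apply Lemma 4. ∎

## V. Computational complexity

We count operations on real numbers and assume exact sampling of uniform and exponential variables.

### A. Finite-horizon MDPs

The backups take $O(Tm|\mathcal S|)$ operations. By Lemma 2, drawing the noise takes expected time $O(Tm^2)$, and conditioning on $N\le B$ at most doubles this. The whole transcript $Y$ is private. An untrusted server can therefore carry out the planning while the owner of each $P(z)$ answers two inner products per stage.

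### B. Infinite-horizon MDPs

The privacy proof needs the exact solution of (9). The right side of (9) is an expression of constant depth in maxima, minima and averages, with $O(m)$ nodes. Pad it so that all paths have the same length $\ell=O(1)$. Give each move the discount $\gamma'=\gamma^{1/\ell}$ and rescale the constants accordingly. Then $\bar V$ is the value of a turn-based stochastic game with $O(m)$ states and actions.

Strategy iteration solves such a game exactly in $O\bigl(\frac{m}{1-\gamma'}\log\frac{m}{1-\gamma'}\bigr)$ iterations, and the same bound holds for the policy iteration that computes each best response [19]. Since $1/(1-\gamma')\le\ell H$, the total time is polynomial in $m$ and $H$.

## VI. Lower bounds

Two families of examples show that the bounds above are sharp and that separate privatization cannot attain them.

**Theorem 4.** *For every finite or infinite horizon,*
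$$\mathsf C^*\ge\max\Bigl\{1-\frac{4+\log L}{L},\ \frac1{24L}\Bigr\}\,G(\theta).$$
*The bound holds for the suboptimality alone.*

The factor is bounded below by a positive constant and tends to $1$ as $L\to\infty$.

*Proof.* Take two states. State $s_0$ has $m-1$ actions, and its running and terminal rewards are $1$. The other state is absorbing with rewards $0$. Fix an integer $j\ge1$ and let $\vartheta=\min\{1,jb/2\}$. In model $P^0$, every action leaves $s_0$ with probability $\vartheta$. Model $P^i$ is the same, except that action $i$ never leaves.

The models $P^0$ and $P^i$ are joined by $j$ adjacent steps. Iterating the privacy inequality shows that every function $\phi$ of the output with values in $[0,1]$ satisfies
$$\mathbf E_i[\phi]\le e^{j\epsilon}\bigl(\mathbf E_0[\phi]+\delta/\epsilon\bigr), \tag{17}$$
and likewise with $0$ and $i$ exchanged.

Let $y_l^i=1-\bar\pi_l(i\mid s_0)$. Under $P^i$, the suboptimality is
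$$\sum_{t=1}^T\gamma^t\Bigl(1-\prod_{l<t}(1-\vartheta y_l^i)\Bigr)\ge\sum_{t=1}^T\gamma^t\bigl(1-(1-\vartheta)^t\bigr)\,\frac1t\sum_{l<t}y_l^i.$$
Here we used the arithmetic–geometric mean inequality and the concavity of $y\mapsto1-(1-\vartheta y)^t$. Thus $\mathsf C^*\ge\inf_l a_l\cdot G(\vartheta)$, where $a_l$ is the average of $\mathbf E_i[y_l^i]$ over $i$.

First take $j=\lfloor(L-\log L)/\epsilon\rfloor\ge1$. Averaging (17) with $\phi=\bar\pi_l(i\mid s_0)$ gives
$$1-a_l\le e^{j\epsilon}\Bigl(\frac1{m-1}+\frac\delta\epsilon\Bigr)\le3e^{j\epsilon-L}\le\frac3L.$$
Also $\vartheta\ge(1-(1+\log L)/L)\,\theta$. Concavity of $G$ gives the first bound.

Next take $j=\lfloor1/\epsilon\rfloor$. The exchanged form of (17), with $\phi=y_l^i$, gives $a_l\ge\frac1{2e}-\frac1{10}\ge\frac1{12}$. Since $\vartheta\ge\theta/(2L)$, concavity gives the second bound. ∎

Call an algorithm *separate* if it applies an $(\epsilon,\delta)$-differentially private mechanism to each vector $P(z)$, using independent randomness and no other transition vector, and then computes its output from these messages. The mechanisms may use all public data, and the messages may have any form.

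**Theorem 5.** *Let $\epsilon\le1/2$ and $2\le T\le\infty$, and let $q\ge1$ be an integer with $qbH\le\epsilon$. For every separate algorithm there is an MDP with $|\mathcal S|=2q+3$ and $m\le|\mathcal S|+1$ on which*
$$\mathbf E\bigl[V^*(s_0)-V^{\bar\pi}(s_0)\bigr]=\Omega\Bigl(\frac{\gamma^2H^2\,b\,\sqrt{|\mathcal S|}}{\epsilon}\Bigr).$$
*The same statement holds for $\mathbf E|\bar V(s_0)-V^{\bar\pi}(s_0)|$.*

*Proof.* Let $j=\lfloor1/(2\epsilon)\rfloor$ and $u=jb/2\in[b/(8\epsilon),\,b/(4\epsilon)]$. Put $\vartheta=3qu$, so that $\vartheta H\le1$. Draw $\sigma,\nu\in\{\pm1\}^q$ independently and uniformly.

The MDP has two absorbing states with rewards $1$ and $0$. Its other states are $s_0$ and $(i,\pm1)$ for $i\le q$, all with reward $1/2$. Terminal rewards equal running rewards. At $s_0$, action $0$ stays in place. Action $1$ moves to each $(i,\sigma_i)$ with probability $2u$, moves to each $(i,-\sigma_i)$ with probability $u$, and otherwise stays. From $(i,\nu_i)$ the only action leads to the absorbing state with reward $1$, and from $(i,-\nu_i)$ it leads to the other one.

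With $Z=\sum_i\sigma_i\nu_i$, every policy has value
$$V^\pi(s_0)=\tfrac12\sum_{t=0}^T\gamma^t+uZK(\pi),\qquad K(\pi)=\tfrac12\sum_{l}\mathbb P^\pi[s_l=s_0,\,a_l=1]\sum_{t=l+2}^T\gamma^t.$$
The function $K$ does not depend on $\sigma$ or $\nu$. Let $K^*$ be its maximum, and let $K_1$ be its value for the policy that always takes action $1$. By (3) for horizon $T-1$, and since $H_{T-1}\ge H/2$,
$$K^*\ge K_1=\frac{\gamma}{2\vartheta}\,G_{T-1}(\vartheta)\ge\frac{\gamma^2H^2}{32}.$$

Let $O$ be the message of the pair $(s_0,1)$. One adjacent step changes its law by at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le0.6\,\epsilon$ in total variation. Flipping $\sigma_i$ takes $j$ steps, so $\mathbf E\,|\mathbf E[\sigma_i\mid O]|\le0.3$.

Let $\mathcal F$ be generated by $\nu$, all messages, and the randomness of the final computation. Then $W:=\mathbf E[Z\mid\mathcal F]=\sum_i\nu_i\,\mathbf E[\sigma_i\mid O]$. Since $\nu$ is independent of $O$, we get $\mathbf E[W^2]\le0.3q$. On the other hand, $\mathbf E[Z^2]=q$ and $\mathbf E[Z^4]\le3q^2$, so Hölder's inequality gives $\mathbf E|Z|\ge\sqrt{q/3}$. Therefore
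$$\mathbf E|Z|-\mathbf E|W|\ge\sqrt q/40. \tag{18}$$

The policy $\bar\pi$ is $\mathcal F$-measurable and $\mathbf E[W]=0$, so
$$\mathbf E[ZK(\bar\pi)]=\mathbf E\bigl[W\,(K(\bar\pi)-K^*/2)\bigr]\le K^*\,\mathbf E|W|/2.$$
The expected suboptimality is $u\,\mathbf E[K^*Z^+-ZK(\bar\pi)]$, which by (18) is at least $uK^*\sqrt q/80$. Some choice of $(\sigma,\nu)$ attains at least this average.

For the second statement, delete action $0$. The reported value then defines an $\mathcal F$-measurable estimate $\hat Z$, and its error is $uK_1|\hat Z-Z|$. Jensen's inequality gives $\mathbf E|\hat Z-W|\le\mathbf E|\hat Z-Z|$. Hence $\mathbf E|Z|\le2\,\mathbf E|\hat Z-Z|+\mathbf E|W|$, and (18) completes the proof. ∎

This proof uses privacy only for one vector, with fixed support, whose changing components stay in $[u,2u]$. It therefore covers the Dirichlet mechanism applied on the support of each vector, for every parameter that makes it private on this family. For $T=\infty$ and $\gamma\ge1/2$, Theorem 3 improves on every separate algorithm by a factor $\Omega(\sqrt{|\mathcal S|}/\log|\mathcal S|)$ in the range of Theorem 5.

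## VII. Conclusion

In a discounted MDP, protecting the transition probabilities costs, in the worst case and to leading order, as much as a total-variation model error of $bL/(2\epsilon)$. This cost is attained by perturbing the Bellman equation, and it cannot in general be attained by perturbing the transition vectors separately. The same formula holds for finite horizons with $\log^{3/2}(2T)=o(L)$. We do not know whether the term $\log^{3/2}T$ is needed for longer finite horizons, and we make no claim of optimality on individual instances.

## Appendix A. Proof of Lemma 1

Let $A_n=H_n-G_{n-1}(\vartheta)=\sum_{i<n}(\gamma(1-\vartheta))^i$. This sequence is positive and nondecreasing, and (2) follows by comparing terms. Expanding $1-(1-\vartheta)^t$ as a geometric sum gives
$$G(\vartheta)=\gamma\vartheta\sum_{i,j\ge0,\ i+j<T}(\gamma(1-\vartheta))^i\gamma^j.$$
The same sum over all $i,j<T$ equals $A_TH$. For finite $T$, the map $(i,j)\mapsto(T-1-j,\,T-1-i)$ injects the pairs with $i+j\ge T$ into those with $i+j<T$, and it decreases both indices. Hence, for every $T$,
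$$\tfrac12\gamma\vartheta A_TH\le G(\vartheta)\le\gamma\vartheta A_TH.$$
Now $0\le H-A_T\le G(\vartheta)\le xA_T$, so $H/(1+x)\le A_T\le H$. This proves (3). Finally, by (3),
$$\gamma H-G(\vartheta)=\sum_{t=1}^T\gamma^t(1-\vartheta)^t\le\frac\gamma\vartheta=\frac{\gamma\vartheta H^2}{x^2}\le\frac{2(1+x)}{x^2}\,G(\vartheta),$$
which is (4). ∎

## Appendix B. Proof of Lemma 2

Define times $\tau_0=0$, $\tau_1=1$ and $\tau_n=\tau_{n-1}+2d_n$ for $n\ge2$. Then $\tau_T\le5H$. Divide the indices $1,\dots,T$ into levels. Level 1 is $\{T\}$. Each later level consists of the rounded midpoints of the gaps of length at least two left by $0$ and the earlier levels. There are at most $D$ levels.

For $v\in\mathbb R^T$, let $v^{(j)}$ be the piecewise linear function on $[0,\tau_T]$ through $(0,0)$ and the points $(\tau_n,v_n)$ with $n$ in the first $j$ levels. Put $v^{(0)}=0$. For $n$ in level $j$, let
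$$a_n(v)=v_n-v^{(j-1)}(\tau_n).$$
The difference $v^{(j)}-v^{(j-1)}$ is a sum of nonoverlapping tents of heights $a_n(v)$, or a single ramp if $j=1$. Thus $v\mapsto a(v)$ is a linear bijection, and each $v_n$ is a combination of at most $D$ coefficients with weights in $[0,1]$.

Let $v=h^i$, where $h$ satisfies (7). Then $v^{(D)}$ has slope at most $b/2$ in absolute value. The derivative of $v^{(j)}$ is obtained by averaging that of $v^{(D)}$ over each gap. The derivatives $\psi_j$ of $v^{(j)}-v^{(j-1)}$ are therefore orthogonal in $L^2[0,\tau_T]$. By Cauchy–Schwarz,
$$\sum_n|a_n(h^i)|\le\sum_j\|\psi_j\|_{L^1}\le\Bigl(D\,\tau_T\sum_j\|\psi_j\|_{L^2}^2\Bigr)^{1/2}\le\frac52\,bH\sqrt D. \tag{19}$$

Let $f_1$ be the density under which the $2T$ coefficients $a_n(\xi^i)$ are independent Laplace variables of scale $\kappa=5bH\sqrt D/(\eta\epsilon)$. Define
$$f(\xi)\propto e^{-N(\xi)/\lambda}f_1(\xi).$$
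A shift by $h$ changes $\log f_1$ by at most $\eta\epsilon$, by (19). It changes $N/\lambda$ by at most $b/(2\lambda)\le(1-\eta)\epsilon$. This proves the shift property.

Under $f_1$, the Laplace moment generating function gives $\mathbf E[\exp(\pm\xi_n^i/(2\kappa))]\le(4/3)^D$. Since $4T\le4^D$,
$$\mathbf E_{f_1}\Bigl[\max_{i,n}|\xi_n^i|\Bigr]\le2\kappa\bigl(\log(4T)+D\log\tfrac43\bigr)\le4\kappa D.$$
As $w_n^i\ge\eta H$, we obtain $\mathbf E_{f_1}[N]\le4\kappa D/(\eta H)=\Lambda$. By Jensen's inequality,
$$\mathbf E_f\bigl[e^{N/\lambda}\bigr]=\frac{1}{\mathbf E_{f_1}[e^{-N/\lambda}]}\le e^{\Lambda/\lambda},$$
and Markov's inequality gives (5).

To sample from $f$, draw from $f_1$ in time $O(T)$ and accept with probability $e^{-N/\lambda}$. The acceptance probability is at least $e^{-\Lambda/\lambda}\ge e^{-L}\ge1/m$. ∎

## Appendix C. Proof of Lemma 3

If $\delta=0$, the change-of-variables formula for bi-Lipschitz maps shows that $Y$ has density
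$$|\det\nabla\Psi_P(y)|\ \prod_{z'}f\bigl(\Psi_P(y)(z')\bigr).$$
By the two hypotheses, this is at most $e^\epsilon$ times the density under $P'$.

If $\delta>0$, condition on $B$ and replace $f$ by its normalized restriction to $\{N\le B\}$. The same comparison holds wherever $N(\Psi_P(y)(z))\le B-b/2$. Under $P$, the remaining set has probability
$$\frac{\mathbb P_f[B-b/2<N\le B]}{\mathbb P_f[N\le B]}\le2\,\mathbb P_f[B-b/2<N\le B],$$
because (5) gives $\mathbb P_f[N>B_0]\le\delta/(2\epsilon)\le1/2$. The event on the right requires $N>B_0$. Given $N$, its probability over the choice of $B$ is at most $b/(2\lambda)\le\epsilon$. After averaging over $B$, the exceptional probability is at most $2\epsilon\cdot\delta/(2\epsilon)=\delta$. ∎

## Appendix D. Proof of Lemma 4

Conditioning on $N\le B$ makes $N$ stochastically smaller. Thus each $N_z$ satisfies (5), and $\mathbf E[N_z]\le\mathbf E_f[N]\le\Lambda+\lambda$. A union bound gives
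$$\mathbb P\bigl[\hat\theta>\Lambda+\lambda(\log m+u)\bigr]\le e^{-u}\qquad(u\ge0).$$
If $\delta>0$, then since $b/2\le\lambda$, we always have
$$\hat\theta\le B\le\Lambda+\lambda\bigl(\log(\epsilon/\delta)+3\bigr).$$
These two inequalities give the claim about $\alpha$.

Finally, $\theta\le\lambda L$, so $\hat\theta\le\theta\rho\le\max\{\hat\theta,\Lambda+\lambda L\}$. If $L=\log m$, the first inequality bounds the expectation of this maximum by $\Lambda+\lambda(L+1)$. Otherwise the second bounds it by $\Lambda+\lambda(L+3)$. ∎
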